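# The Alignment Ceiling Beyond the Cone: A $q^{-\Theta(d/q)}$ Law for Local Gaussian Targets and Readouts of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

When dimensionality reduction is read as kernel alignment, a linear output has an exact ceiling, given by the spectrum of the target. We determine how high the ceiling can rise when the output kernel is redesigned. The target is the Gaussian affinity of $n$ points sampled from a compact $d$-dimensional manifold, with bandwidth $h\to0$ and $nh^d\to\infty$. We attach to every readout a *capacity* $V$, a VC dimension which is $O(q)$ for the standard dot-product and distance readouts in $\mathbb R^q$. For $2\le V\le d/C$ we prove that, with high probability, no embedding attains an RV coefficient above $V^{-cd/V}$, where $c$ and $C$ are absolute constants. The exponent is sharp up to a constant factor: for $3\le q\le d/C$, the evenly extended Student-t profile, read on *dot products*, has ceiling $q^{-\Theta(d/q)}$, and $q^{\Theta(d/q)}$ such maps, superposed with nonnegative weights, are necessary and sufficient to reproduce the target to fixed relative accuracy. The same profile read on *distances* has ceiling at most $C^q\,0.9^d$. The two canonical readout families are therefore exponentially far apart in $d$ for every large fixed $q$. The extremal embeddings come from number fields of bounded root discriminant. They are existence results, and the constants are far from practical.

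## 1 Introduction

Anonymous (under review) describes a dimensionality reduction method by two choices, an input kernel and an output geometry, and scores the result by the RV coefficient (Robert & Escoufier, 1976), also called centered kernel alignment (Cortes et al., 2012). For a linear output, that paper computes the best achievable score, the *alignment ceiling*. For non-linear outputs it identifies two canonical families, dot-product and distance readouts, and shows that their achievable sets are locally manifolds whose dimensions differ by $q$. It gives no global optimum for either family, and it leaves the dot-product family as an open direction.

Behind the missing ceiling lies an older question. The neighborhoods of a high-dimensional manifold do not fit in a low-dimensional map. The usual response to this *crowding problem* is to change the output geometry, by heavier tails (van der Maaten & Hinton, 2008), negative curvature (Nickel & Kiela, 2017), or several maps at once (van der Maaten & Hinton, 2012). How much can any such change achieve?

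The known barriers answer narrower questions. Lui et al. (2018) bound the precision of Lipschitz maps into Euclidean space. Snoeck et al. (2025) and Weller et al. (2025) bound the dimension needed to preserve *all* prescribed neighborhoods. Arvanitakis et al. (2026) construct triplet constraints on which low-dimensional embeddings fail. Amsel et al. (2024) count the low-rank attention heads needed for nearest-neighbor search, each head seeing its input through linear maps. We allow an arbitrary embedding, treat the readout as a variable, and ask only for correlation with the target.

For local Gaussian targets on a $d$-dimensional manifold, and $3\le q\le d/C$, the answer is

$$\text{best ceiling over readouts of capacity }O(q)\;=\;q^{-\Theta(d/q)}.$$

No readout of bounded capacity removes crowding, since the alignment always decays exponentially in $d$. The rate, however, depends strongly on the readout. The Student-t distance readout loses a fixed factor per input dimension, whatever the fixed $q$. A dot-product readout can lose only a factor $q^{-O(1/q)}$ per input dimension, which tends to one as $q$ grows.

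The upper bound is our main contribution. Like the incidence bounds of Fox et al. (2017), it starts from the packing theorem of Haussler (1995). It then needs a new one-sided anti-concentration estimate for distances. This estimate is related in spirit to that of Chakrabarti & Regev (2012), and its proof borrows the change of variables that Minty (1962) used for monotone sets.

The lower bound develops an idea from fine-grained complexity. Williams (2018) reduced Boolean orthogonality in dimension $d$ to $d^{O(d/q)}$ orthogonality tests in dimension $O(q)$, and Chen (2020) improved the count to $q^{O(6^{\log^*d}d/q)}$. Saha et al. (2026) obtained $q^{O(d/\sqrt q)}$ with the class field towers used to disprove the unit distance conjecture (see Alon et al., 2026). Packing coordinates into algebraic integers and enumerating the possible products is the method of this line of work. We apply it to real data and Gaussian kernels, reach the count $q^{O(d/q)}$, and prove that this count is optimal in our setting.

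Section 2 fixes the targets and defines capacity. Section 3 gives the universal ceiling, and Section 4 attains it. Section 5 separates the two canonical families. All proofs are in Appendix A.

## 2 Targets and Readouts

Individuals carry uniform weights, and $\boldsymbol H=\boldsymbol I-\boldsymbol 1\boldsymbol 1^\top/n$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm, and $\mathring{\boldsymbol G}$ is $\boldsymbol G$ with its diagonal set to zero. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Local Targets

The input kernel is the centered Gaussian affinity,

$$[\boldsymbol G_X]_{ij}=\exp\!\big(-|x_i-x_j|^2/2h^2\big),\qquad \boldsymbol K_X=\boldsymbol H\boldsymbol G_X\boldsymbol H. \tag{1}$$

Except in Theorem 2, we work in the following **sampling model**. The $x_i$ are independent with law $\mu$, which has a continuous positive density $f$ on a smooth compact $d$-dimensional submanifold of $\mathbb R^p$ without boundary. As $n\to\infty$, the bandwidth satisfies $h\to0$ and $nh^d\to\infty$. *With high probability* means with probability tending to one, while $\mu$, $d$ and all other parameters stay fixed.

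**Lemma 1** (Locality). *In the sampling model, $\|\boldsymbol G_X\|^2/(n^2h^d)\to\pi^{d/2}\int f^2$ in probability. Each of $\|\boldsymbol G_X\|_{\rm op}$, $\|\boldsymbol G_X-\boldsymbol K_X\|$ and $\|\boldsymbol G_X-\mathring{\boldsymbol G}_X\|$ is $o(\|\boldsymbol G_X\|)$ in probability.*

The linear ceiling is at most $\sqrt q\,\|\boldsymbol K_X\|_{\rm op}/\|\boldsymbol K_X\|$, so it tends to zero. Any alignment that survives in this regime is due to the non-linearity of the readout.

### 2.2 The Capacity of a Readout

A *readout* on a set $\mathcal Y$ is a symmetric function $\kappa:\mathcal Y^2\to\mathbb R$. A configuration $\boldsymbol Y\in\mathcal Y^n$ produces $[\boldsymbol G_Y]_{ij}=\kappa(y_i,y_j)$ and $\boldsymbol K_Y=\boldsymbol H\boldsymbol G_Y\boldsymbol H$. The ceiling of the readout is

$$\mathrm{RV}_{\max}(\kappa):=\sup_{\boldsymbol Y:\ \boldsymbol K_Y\ne\boldsymbol 0}\frac{\langle\boldsymbol K_X,\boldsymbol K_Y\rangle}{\|\boldsymbol K_X\|\,\|\boldsymbol K_Y\|}. \tag{2}$$

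On $\mathbb R^q$, the canonical readouts are $\varphi(y^\top y')$ and $\varphi(|y-y'|^2)$ for a scalar profile $\varphi$. Our running examples share the Student-t profile, extended evenly:

$$\kappa_{\rm dot}(y,y')=\frac1{1+|y^\top y'|},\qquad \kappa_{\rm dist}(y,y')=\frac1{1+|y-y'|^2}. \tag{3}$$

A bound that is uniform over readouts needs some restriction, and smoothness with monotonicity is not enough. Take $q=1$ and let the $y_i$ be distinct primes. Choose a smooth $w$ with $w(y_iy_j)=[\boldsymbol G_X]_{ij}$. For small $\varepsilon>0$, the profile $\log t+\varepsilon w(t)$ is increasing on the relevant range. The centering removes the logarithm, and the RV coefficient equals one. Such a profile has memorized the data, and the next definition measures this ability.

**Definition 1** (Capacity). The *capacity* of $\kappa$ is the VC dimension of the family of sets

$$\{(y',b)\in\mathcal Y\times\mathbb R\mid\kappa(y,y')>a+b\},\qquad (y,a)\in\mathcal Y\times\mathbb R.$$

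The *level dimension* of a matrix $\boldsymbol F$ is the maximum, over $t>0$, of the VC dimension of the sets $\{j\mid F_{ij}>t\}$, $1\le i\le n$.

The offsets account for the centering. Since $[\boldsymbol K_Y]_{ij}$ has the form $\kappa(y_i,y_j)-a_i-a_j$, both $\boldsymbol G_Y$ and $\boldsymbol K_Y$ have level dimension at most the capacity of $\kappa$.

**Proposition 1** (Standard readouts). *Let $\mathcal Y\subseteq\mathbb R^q$.*

*(i) If $\kappa(y,y')>a+b$ is a Boolean combination of $s$ polynomial inequalities of degree at most $k$, the capacity is at most $2(q+1)\log_2(8eks)$.*

*(ii) The profiles $e^{\pm t}$, $(1+e^{\pm t})^{-1}$ and $\tanh t$ have capacity at most $Cq$ in either canonical family.*

Item (i) is a theorem of Goldberg & Jerrum (1995). It gives capacity $O(q)$ for both readouts in (3), for rational profiles of fixed degree, and for such profiles applied to the hyperbolic cosine of a hyperbolic distance.

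## 3 A Ceiling for Every Output Geometry

### 3.1 The Universal Bound

**Theorem 1** (Universal ceiling). *In the sampling model, let $2\le V\le d/C$. With high probability, every real $n\times n$ matrix $\boldsymbol F$ of level dimension at most $V$ satisfies*

$$\langle\boldsymbol G_X,\boldsymbol F\rangle\le V^{-cd/V}\,\|\boldsymbol G_X\|\,\|\boldsymbol F\|, \tag{4}$$

*and every readout of capacity at most $V$ satisfies $\mathrm{RV}_{\max}(\kappa)\le V^{-cd/V}$.*

The event depends on the sample alone. Both the readout and the configuration may therefore be chosen after seeing the data, and the embedding need not be continuous. Since $\boldsymbol F$ need not be symmetric, the theorem also covers retrieval with separate query and item encoders.

**Corollary 1** (Precision and recall). *Sample as above, and let $2\le V\le d/C$. Call $j$ relevant to $i$ if $|x_i-x_j|\le r$, where $r\to0$ and $nr^d\to\infty$. With high probability, whenever each $i$ retrieves a set of items and these sets form a family of VC dimension at most $V$, the precision and recall, pooled over all pairs, have product at most $V^{-cd/V}$.*

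Retrieval by distance or by dot product in $\mathbb R^q$, with any query-dependent threshold, has $V\le q+1$.

### 3.2 Neighborhoods Without a Sharp Edge

The mechanism is simplest for a set of pairs $E\subseteq\mathbb R^d\times\mathbb R^d$. Its VC dimension is that of its sections $E_x=\{x'\mid(x,x')\in E\}$. To align well with a Gaussian, $E$ must contain many pairs near some distance and few pairs slightly beyond it. A set of small VC dimension cannot stop so abruptly.

**Lemma 2** (No sharp edge). *Let $E$ be a Borel set of VC dimension at most $V$, with $V\ge1$. Let $X,X'$ be independent with law $\mathcal N(z,\boldsymbol I_d)$. For $s\in\mathbb R$ and $w>0$, put*

$$p_1=\mathbb P\big((X,X')\in E,\ |X-X'|^2>s\big),\qquad p_2=\mathbb P\big((X,X')\in E,\ |X-X'|^2>s+w\big).$$

*Then, for $0<\delta\le p_1$, $0<\theta\le\frac12$ and $\Lambda=e^{2\theta^2d}$,*

$$\frac{(p_1-\delta)^4}{\Lambda^2}\le2\sqrt{\Lambda(p_2+\delta)}+\Big(\frac{30}\delta\Big)^V\Big(\frac{ew}{\theta d}\Big)^{d/2}. \tag{5}$$

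Let $g$ be the density of $\mathcal N(0,2\boldsymbol I_d)$, so that $\sqrt g$ is a Gaussian of unit $L^2$ norm. For a Borel set $\Omega$ of finite measure and $E\subseteq\Omega^2$, the continuous form of an alignment bound is

$$\iint_E\sqrt{g(x-x')}\,dx\,dx'\le\beta\sqrt{|\Omega|\,|E|}. \tag{6}$$

**Proposition 2** (The ceiling for sets). *Let $V\ge2$ and suppose that $t:=10^{-7}(d/V)\log V\ge3$. Every Borel set $E\subseteq\Omega^2$ of VC dimension at most $V$ satisfies (6) with $\beta=2e^{-t/2}$.*

To return to samples, call a matrix $\boldsymbol F$ *$\beta$-misaligned* if (6) holds for all sets

$$E=\{(x,x')\in\Omega^2\mid F_{\iota(x)\iota(x')}>t\},$$

where $t>0$, $\Omega$ has finite measure, and $\iota:\Omega\to\{1,\dots,n\}$ is Borel.

**Lemma 3** (From sets to samples). *In the sampling model, fix $0<\beta\le1$. With high probability, every $\beta$-misaligned matrix satisfies*

$$\langle\boldsymbol G_X,\boldsymbol F\rangle\le C\beta\sqrt{d+\log(1/\beta)}\;\|\boldsymbol G_X\|\,\|\boldsymbol F\|.$$

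## 4 Reaching the Ceiling with Dot Products

### 4.1 The Gaussian Kernel as a Superposition of Maps

We obtain one good map by decomposing the whole target into few maps. The decomposition holds for every finite dataset, and its size does not depend on $n$ or $h$.

**Theorem 2** (Superposition). *Let $x_1,\dots,x_n\in\mathbb R^d$, $h>0$ and $0<\varepsilon\le\frac12$. Consider a dot-product readout whose profile has $\varphi(0)>0$. In each case below, there are configurations $\boldsymbol Y_1,\dots,\boldsymbol Y_M\in\mathbb R^{n\times q}$ and weights $w_k\ge0$ such that*

$$\Big\|\mathring{\boldsymbol G}_X-\sum_{k=1}^Mw_k\boldsymbol G_{Y_k}\Big\|\le\varepsilon\|\boldsymbol G_X\|. \tag{7}$$

*(i) If $3\le q\le d$ and $\varphi(t)\to0$ as $|t|\to\infty$, one can take $M\le(q/\varepsilon)^{Cd/q}$.*

*(ii) If $6\le q\le d$ and $\varphi(t)\to0$ as $t\to+\infty$, one can take $M\le(q/\varepsilon)^{Cd/\sqrt q}$, with all dot products nonnegative.*

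The construction rests on two readings of an algebraic integer in a totally real field of degree $D$. Through all its conjugates it is a lattice point of $\mathbb R^D$, and through one conjugate it is a single real number. Round the data to vectors of $m\approx d/D$ such integers, and keep one conjugate of each coordinate. The squared distance between two of the resulting points of $\mathbb R^m$ is an algebraic integer, whose trace is the squared distance between the lattice points. The low-dimensional distance thus *determines* the high-dimensional one.

Among neighbors, this algebraic integer takes only $(m+1)^{O(D)}$ values at fixed accuracy. Each value is detected by one orthogonality test in dimension $m+2$.

### 4.2 The Law

**Theorem 3** (The non-linear ceiling). *In the sampling model, let $3\le q\le d/C$ and fix $0<\varepsilon\le\frac12$. With high probability:*

*(i) the readout $\kappa_{\rm dot}$ on $\mathbb R^q$ satisfies*

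$$q^{-Cd/q}\le\mathrm{RV}_{\max}(\kappa_{\rm dot})\le q^{-cd/q}; \tag{8}$$

*(ii) the least number $M$ of its output matrices $\boldsymbol G_Y$ having a nonnegative combination within $\varepsilon\|\boldsymbol G_X\|$ of $\boldsymbol G_X$ satisfies*

$$q^{cd/q}\le M\le(q/\varepsilon)^{Cd/q}.$$

By Theorem 1, no readout of capacity $O(q)$ improves the exponent in (8) by more than a constant factor. The constants do not depend on the manifold or the density, and the range of $q$ is wide. For fixed $q$ the ceiling is exponentially small in $d$. When $q$ is a small fixed fraction of $d$, it is only polynomially small, and polynomially many maps reproduce the target.

## 5 The Two Families Apart

The achievable manifolds of the two families have nearly the same dimension, which might suggest that they are about equally expressive. Their ceilings show otherwise, even for smooth monotone profiles.

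**Theorem 4** (Separation). *In the sampling model, with high probability:*

*(i) the readout $\kappa_{\rm dist}$ on $\mathbb R^q$ satisfies $\mathrm{RV}_{\max}(\kappa_{\rm dist})\le C^q\,0.9^d$;*

*(ii) for $6\le q\le d$, every dot-product readout on $\mathbb R^q$ with a positive profile decreasing to zero, such as $e^{-t}$, has ceiling at least $q^{-Cd/\sqrt q}$.*

Fix $q$ so large that $q^{-C/\sqrt q}>0.99$. As $d$ grows, these dot-product readouts and $\kappa_{\rm dot}$ then exceed the distance ceiling by a factor of at least $C^{-q}\,1.1^d$. The distance readout is limited because two points close to a third are close to each other. Orthogonality has no such transitivity. Table 1 collects the bounds.

Table 1: Ceilings in the sampling model, for $6\le q\le d/C$, with high probability.

| Output | Lower bound | Upper bound |
|---|---|---|
| Linear | — | $o(1)$ as $n\to\infty$ |
| Student-t on distances | — | $C^q\,0.9^d$ |
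| $e^{-t}$ on dot products | $q^{-Cd/\sqrt q}$ | $q^{-cd/q}$ |
| Student-t on dot products | $q^{-Cd/q}$ | $q^{-cd/q}$ |
| Capacity at most $V$, with $2\le V\le d/C$ | — | $V^{-cd/V}$ |

## 6 Conclusion

For local Gaussian targets, the alignment ceiling extends beyond the cone. A single combinatorial parameter of the output geometry bounds it, and a simple dot-product readout meets the bound up to the constant in the exponent. At the optimum, the loss due to crowding is governed by the ratio $d/q$.

The results have definite limits. Our value of $c$ is tiny, so the upper bounds describe orders of growth and give no useful number at everyday dimensions. The weights are uniform, and all points share one bandwidth. The extremal configurations are discontinuous in the data and need high numerical precision, and we do not claim that gradient ascent finds them.

Two questions remain open. For decreasing dot-product profiles such as $e^{-t}$, a gap separates $d/q$ from $d/\sqrt q$. For increasing profiles such as $e^{t}$, we have proved only the upper bound.

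## References

N. Alon, T. F. Bloom, W. T. Gowers, D. Litt, W. Sawin, A. Shankar, J. Tsimerman, V. Wang, and M. M. Wood. Remarks on the disproof of the unit distance conjecture. arXiv:2605.20695, 2026.

N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

Anonymous. The kernel inner product space: Dimensionality reduction as kernel alignment. Under review.

D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41:1299–1317, 2012.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

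C. Cortes, M. Mohri, and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13:795–828, 2012.

J. Fox, J. Pach, A. Sheffer, A. Suk, and J. Zahl. A semi-algebraic version of Zarankiewicz's problem. *Journal of the European Mathematical Society*, 19:1785–1810, 2017.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

E. S. Golod and I. R. Shafarevich. On the class field tower. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 28:261–272, 1964.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.

K. Y. C. Lui, G. W. Ding, R. Huang, and R. J. McCann. Dimensionality reduction has quantifiable imperfections: Two geometric bounds. *NeurIPS*, 2018.

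D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37:267–302, 2007.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

P. Robert and Y. Escoufier. A unifying tool for linear multivariate statistical methods: The RV-coefficient. *Applied Statistics*, 25:257–265, 1976.

B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

S. Snoeck, N. Bergam, and N. Verma. Compressibility barriers to neighborhood-preserving data visualization. arXiv:2508.07119, 2025.

L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *JMLR*, 9:2579–2605, 2008.

L. van der Maaten and G. Hinton. Visualizing non-metric similarities in multiple maps. *Machine Learning*, 87:33–55, 2012.

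O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

## A Proofs

The proofs follow the order of the statements. We abbreviate $\boldsymbol G=\boldsymbol G_X$.

*Proof of Lemma 1.* For $b>0$, local coordinates give, uniformly in $x$,

$$h^{-d}\int e^{-b|x-x'|^2/2h^2}\,d\mu(x')\to(2\pi/b)^{d/2}f(x).$$

The sum $\sum_{i\ne j}G_{ij}^b$ has variance $O(n^2h^d+n^3h^{2d})$, and the diagonal contributes $n=o(n^2h^d)$. Hence, in probability,

$$\frac1{n^2h^d}\sum_{i,j}G_{ij}^b\to(2\pi/b)^{d/2}\int f^2. \tag{9}$$

Next, $\operatorname{Tr}\boldsymbol G^4\le\sum G_{ij}G_{jk}G_{kl}$. A term with $r$ distinct indices has expectation $O(h^{d(r-1)})$, as one sees by keeping a spanning tree of its factors. Thus $\mathbb E\operatorname{Tr}\boldsymbol G^4=O(n^4h^{3d})$, and $\|\boldsymbol G\|_{\rm op}=o(\|\boldsymbol G\|)$.

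Finally, with the rank-one projector $\boldsymbol P=\boldsymbol I-\boldsymbol H$, the matrix $\boldsymbol G-\boldsymbol K_X=\boldsymbol P\boldsymbol G+\boldsymbol H\boldsymbol G\boldsymbol P$ has Frobenius norm at most $2\|\boldsymbol G\|_{\rm op}$. □

*Proof of Proposition 1.* Item (i) is Theorem 2.2 of Goldberg & Jerrum (1995), with the $q+1$ parameters $(y,a)$.

For (ii), write the argument of the profile as $\xi(y)^\top\zeta(y')$ with vectors in $\mathbb R^r$, $r=q+2$. Each listed profile is a monotone bijection of $\mathbb R$ onto an open interval $I$. Its inverse $\chi$ has a rational derivative of degree at most two.

Suppose that $k>r$ pairs $(y_j',b_j)$ are shattered, and put $B=(ek/(r+1))^{r+1}$. Cut the $a$-axis at the values where some $a+b_j$ is an endpoint of $I$. On each piece, membership is fixed for the indices with $a+b_j\notin I$. For the others, it is decided by the sign of $\xi^\top\zeta(y'_j)-\chi(a+b_j)$.

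Let $\xi$ range over all of $\mathbb R^r$. By Farkas' lemma, the feasible sign patterns depend on $a$ only through the signs of the sums $\sum_jc_j\chi(a+b_j)$, where $(c_j)$ is a minimal linear dependence among the $\zeta(y_j')$. Up to scaling there are at most $B$ such dependences, each with at most $r+1$ terms. By Rolle's theorem, each sum is constant or has $O(r)$ zeros on a piece.

The axis therefore splits into $O(krB)$ intervals and points on which the set of patterns is constant. Each such set has at most $B$ elements by Sauer's lemma. Thus $2^k\le CkrB^2$, which forces $k\le Cr$. □

*Proof of Lemma 2.* The idea is to replace $E$ by a union of few rectangles, draw two far pairs in one rectangle, and exchange their partners. We couple the pairs so that the exchange increases the distances.

Translate so that $z=0$. Let $\gamma$ be the standard Gaussian measure, $P=\gamma\otimes\gamma$, and $S(x,x')=|x-x'|^2$.

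*Rectangles.* By Haussler (1995), a family of VC dimension at most $V$ has at most $e(V+1)(2e/\delta)^V\le(30/\delta)^V$ members whose pairwise symmetric differences have probability greater than $\delta$. Take a maximal such family of sections $B_1,\dots,B_N$. Partition $\mathbb R^d$ into Borel sets $A_j$ such that $\gamma(E_x\triangle B_j)\le\delta$ for $x\in A_j$.

Then $E'=\bigcup_jA_j\times B_j$ satisfies $P(E\triangle E')\le\delta$. The sets $E_1'=E'\cap\{S>s\}$ and $E_2'=E'\cap\{S>s+w\}$ therefore satisfy

$$P(E'_1)\ge p_1-\delta,\qquad P(E'_2)\le p_2+\delta.$$

*The coupling.* Draw $X\sim\gamma$, and let $A_J$ be its cell. Draw $\tilde X$ from $\gamma(\cdot\mid A_J)$, independently of $X$ given $J$, so that $\tilde X\sim\gamma$. Draw $U\sim\gamma$ independently of both, and set

$$X'=U+\theta X,\qquad\tilde X'=U+\theta\tilde X.$$

The law of $(X,X')$ has density $L(x,u)=\exp(\theta x^\top u-\theta^2|x|^2/2)$ with respect to $P$. Integrating first in $u$ gives

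$$\int L^2\,dP=\int L^{-1}\,dP=(1-2\theta^2)^{-d/2}\le\Lambda.$$

By Cauchy–Schwarz, $\mathbb P((X,X')\in E_1')\ge P(E_1')^2/\Lambda$. Given $(J,U)$, the pairs $(X,X')$ and $(\tilde X,\tilde X')$ are independent and identically distributed. Jensen's inequality then gives

$$\mathbb P(\text{both pairs lie in }E_1')\ge(p_1-\delta)^4/\Lambda^2. \tag{10}$$

For an exchanged pair, the same change of measure and Cauchy–Schwarz give

$$\mathbb P\big((X,\tilde X')\in E_2'\big)=\mathbb E\big[\mathbf 1_{E_2'}(X,U)\,L(\tilde X,U)\big]\le\sqrt{\Lambda(p_2+\delta)}. \tag{11}$$

The same bound holds for $(\tilde X,X')$.

*The exchange.* On the event in (10), both $X'$ and $\tilde X'$ lie in $B_J$, so both exchanged pairs lie in $E'$. Moreover,

$$S(X,\tilde X')+S(\tilde X,X')-S(X,X')-S(\tilde X,\tilde X')=2(X-\tilde X)^\top(X'-\tilde X')=2\theta|X-\tilde X|^2.$$

On that event, then, either an exchanged pair lies in $E_2'$, or $|X-\tilde X|^2<w/\theta$.

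The unit ball has volume at most $(2\pi e/d)^{d/2}$, so every ball of radius $R$ has Gaussian measure at most $(eR^2/d)^{d/2}$. Summing over the cells of positive measure,

$$\mathbb P\big(|X-\tilde X|^2<w/\theta\big)\le\sum_j\gamma(A_j)\,\frac{(ew/\theta d)^{d/2}}{\gamma(A_j)}\le N\Big(\frac{ew}{\theta d}\Big)^{d/2}.$$

Together with (10) and (11), this is (5). □

*Proof of Proposition 2.* The idea is that good alignment forces a sharp edge, which is visible in some Gaussian window.

Put $a=e^{-t}\le1/16$. Suppose that (6) fails with $\beta=2\sqrt a$, and let $g_0=|\Omega|/|E|$. Define

$$E_1=E\cap\{g<g_0/a\},\qquad E_2=E\cap\{g<g_0a^{35}\}.$$

Since $g\propto e^{-S/4}$, these sets are $E\cap\{S>s\}$ and $E\cap\{S>s+w\}$ for some $s$, with $w=144t$.

On $E\setminus E_1$ we have $\sqrt g\le g\sqrt{a/g_0}$. Also $\iint_Eg\le|\Omega|$. So $E\setminus E_1$ contributes at most $\sqrt{a|\Omega||E|}$ to (6), and $E_1$ contributes at least as much. Cauchy–Schwarz on $E_1$ and the definition of $E_2$ give

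$$\iint_{E_1}g\ge a|\Omega|,\qquad\iint_{E_2}g\le a^{35}|\Omega|.$$

*Choosing a window.* Let $p_1(z),p_2(z)$ be as in Lemma 2. Since $g$ is the convolution of two standard Gaussian densities, $\int p_k(z)\,dz=\iint_{E_k}g$. Since $E\subseteq\Omega^2$, we also have $\sqrt{p_1(z)}\le\gamma(\Omega-z)$, whose integral is $|\Omega|$.

The windows with $p_1<a^3$ thus contribute at most $a^{3/2}|\Omega|$ to $\int p_1$. Those with $p_2>a^{33}$ have measure at most $a^2|\Omega|$. As $a^{3/2}+a^2<a$, some $z$ has $p_1\ge a^3$ and $p_2\le a^{33}$.

*The contradiction.* Apply (5) in this window with $\delta=a^{33}$ and $\theta=\sqrt{t/2d}$, so that $\Lambda=1/a$. The left side is at least $a^{14}/16\ge a^{15}$. The first term on the right is at most $2\sqrt2\,a^{16}\le a^{15}/2$. Using $30\le a^{-2}$ and $144\sqrt2\,e\le554$, we obtain

$$a^{16}\le a^{-35V}\big(554\sqrt{t/d}\big)^{d/2}.$$

Take logarithms, and use $16+35V\le43V$ and $2\log554<13$:

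$$\log(d/t)-13\le172\,Vt/d.$$

The right side equals $172\cdot10^{-7}\log V$. The left side is at least $3+\log(V/\log V)\ge3+\frac12\log V$, a contradiction. □

One geometric fact is used twice below.

**Lemma 4** (Patches). *For each $L>1$ there are finitely many disjoint open subsets $U_\alpha$ of the manifold, of total $\mu$-measure one, with charts $T_\alpha$ onto bounded open subsets of $\mathbb R^d$, such that:*

*(a) $T_\alpha$ changes ambient distances by a factor in $[1/L,L]$;*

*(b) both $f$ on $U_\alpha$ and the density of the image of $\mu|_{U_\alpha}$ lie within a factor $2$ of a constant $f_\alpha$;*

*(c) the pairs lying in different patches contribute $o(\|\boldsymbol G\|^2)$ to $\|\boldsymbol G\|^2$, in probability.*

*Proof.* Cover the manifold by finitely many small geodesic balls, make them disjoint, discard the boundaries, and project each piece onto a tangent space. This gives (a) and (b).

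Call a point *$r$-interior* if it lies in a patch at distance more than $r$ from the rest of the manifold. The other points have measure $m_r$, which tends to zero with $r$. The expected contribution in (c) is $O(m_rn^2h^d)+n^2e^{-r^2/h^2}$. Let $n\to\infty$ and then $r\to0$. □

*Proof of Lemma 3.* The idea is to sum (6) over the levels of $\boldsymbol F$, after spreading each sample point over a small region. As $\boldsymbol G$ is nonnegative, we may replace $\boldsymbol F$ by its entrywise positive part.

*Summing the levels.* Let $\tilde F(x,x')=F_{\iota(x)\iota(x')}$ on $\Omega^2$, and let $u(t)=|\{\tilde F>t\}|/|\Omega|$. Put $A=\sup\sqrt g$ and $B=\int\sqrt g$, so that $AB=2^{d/2}$. The integral of $\sqrt g$ over $\{\tilde F>t\}$ is at most $|\Omega|\,m(u(t))$, where

$$m(u)=\min(Au,\ \beta\sqrt u,\ B),\qquad\int_0^\infty m'(u)^2\,du=\beta^2\Big(1+\frac d4\log2+\log\frac1\beta\Big)=:\beta_1^2.$$

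Let $F^*(v)=|\{t>0\mid u(t)>v\}|$. Then $\int m(u(t))\,dt=\int m'F^*$ and $\int(F^*)^2=\|\tilde F\|_2^2/|\Omega|$. Cauchy–Schwarz, followed by a dilation, shows that every isotropic Gaussian function $k$ centered at zero satisfies

$$\iint k(x-x')\,\tilde F(x,x')\le\beta_1\,\|k\|_2\,|\Omega|^{1/2}\,\|\tilde F\|_2. \tag{12}$$

*Discarding irregular points.* Use Lemma 4 with $L=1+1/d$, and tile each chart by cubes of side $h/d$. Call a cube *good* if it lies in $T_\alpha(U_\alpha)$ and its number of sample points is within a factor $4$ of $nf_\alpha(h/d)^d$.

Condition on $x_1,x_2$, with $x_1$ being $r$-interior. By Chebyshev's inequality, the cube of $x_1$ is good with probability $1-O(1/nh^d)$. As in Lemma 4(c), the pairs with an endpoint outside the good cubes carry $o(\|\boldsymbol G\|^2)$ of $\|\boldsymbol G\|^2$. These pairs and the cross-patch pairs thus contribute $o(1)\|\boldsymbol G\|\|\boldsymbol F\|$ to $\langle\boldsymbol G,\boldsymbol F\rangle$, uniformly in $\boldsymbol F$.

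*Spreading the points.* Divide each good cube equally among its sample points. In patch $\alpha$, this defines a set $\Omega_\alpha$ and a map $\iota$ whose nonempty fibers have volume within a factor $4$ of $1/(nf_\alpha)$. If $\iota(x)=i$ and $\iota(x')=j$, then

$$|x-x'|^2\le\big(L|x_i-x_j|+2h/\sqrt d\big)^2\le L^3|x_i-x_j|^2+8h^2.$$

So $G_{ij}\le e^4k(x-x')$, where $k(z)=e^{-|z|^2/2L^3h^2}$ satisfies $\|k\|_2^2\le e^{3/2}\pi^{d/2}h^d$.

Let $\boldsymbol F_\alpha$ be the block of $\boldsymbol F$ on the retained points of patch $\alpha$. By (12), this block contributes at most

$$C\beta_1\,n\,(\pi^{d/2}h^d)^{1/2}\,\big(f_\alpha^2|\Omega_\alpha|\big)^{1/2}\,\|\boldsymbol F_\alpha\|.$$

Since $f_\alpha^2|\Omega_\alpha|\le4\int_{U_\alpha}f^2$, Cauchy–Schwarz over $\alpha$ and Lemma 1 bound the total by $C\beta_1\|\boldsymbol G\|\|\boldsymbol F\|$. □

*Proof of Theorem 1.* The pulled-back level sets of $\boldsymbol F$ have VC dimension at most $V+1\le2V$, where the extra unit allows for the empty section. By Proposition 2, $\boldsymbol F$ is $2e^{-t/2}$-misaligned with $t=10^{-7}(d/2V)\log(2V)$. Lemma 3 bounds its cosine with $\boldsymbol G$ by $C\sqrt d\,e^{-t/2}$.

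Since $\log d=\log(d/V)+\log V$, this is at most $\frac12e^{-t/4}$ once $d/V$ exceeds an absolute constant. This proves (4), with a factor $2$ to spare. For the second claim, take $\boldsymbol F=\boldsymbol K_Y$, and use $\langle\boldsymbol K_X,\boldsymbol K_Y\rangle=\langle\boldsymbol G,\boldsymbol K_Y\rangle$ and $\|\boldsymbol G\|\le2\|\boldsymbol K_X\|$. □

*Proof of Corollary 1.* Let $\boldsymbol A$ and $\boldsymbol F$ be the indicator matrices of the relevant and the retrieved pairs. The product of precision and recall is their squared cosine.

Take $h^2=2r^2/d$, so that $\boldsymbol A\le e^{d/4}\boldsymbol G$ entrywise. As in (9), $\|\boldsymbol A\|^2/(n^2r^d)$ tends to $\int f^2$ times the volume of the unit ball. Hence

$$e^{d/2}\|\boldsymbol G\|^2/\|\boldsymbol A\|^2\to\Gamma(d/2+1)\,(2e/d)^{d/2}\le C\sqrt d.$$

Apply (4), and absorb the factor $\sqrt d$ as in the preceding proof. □

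*Proof of Theorem 2.* The idea is to round the data randomly to a number-field lattice, preserving the Gaussian kernel in expectation, and then to sort the pairs by their algebraic squared distance.

Rescale so that $h=1$. In case (i), put $m=q-2$. In case (ii), let $m\ge1$ be the largest integer with $\binom{m+3}2\le q$. Let $D$ be the power of two in $[d/m,2d/m)$, put $N=mD$, and pad the data with zeros into $\mathbb R^N$. Set

$$\eta=\varepsilon/10,\qquad B=\log(6/\eta),\qquad v=1/(8m).$$

*The lattice.* There is an absolute constant $\Delta$ such that every power of two $D$ is the degree of a totally real number field with discriminant at most $\Delta^D$. This follows from Golod & Shafarevich (1964). For example, the maximal totally real pro-2 extension of $\mathbb Q$ unramified outside $\{3,5,7,11,13,17\}$ is infinite and tamely ramified (see Alon et al., 2026, Section 2), and one takes its subfields.

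Let $\mathcal O$ be the ring of integers of such a field, and let $\sigma=(\sigma_1,\dots,\sigma_D)$ list its real embeddings. Define

$$\mathcal L=\lambda^{-1}\sigma(\mathcal O)^m\subset\mathbb R^N,\qquad\lambda^2=m^2\Delta^2B.$$

The dual of $\sigma(\mathcal O)$ is the image of the inverse different, whose nonzero elements have absolute norm at least $\Delta^{-D}$. By the inequality of arithmetic and geometric means, the nonzero vectors of $\mathcal L^*$ have length at least $\rho=\lambda\sqrt D/\Delta$. By volume, at most $(2k+3)^N$ of them have length in $[k\rho,(k+1)\rho)$.

Let $\gamma_{v'}$ be the density of $\mathcal N(0,v'\boldsymbol I_N)$. For $v'\ge v/2$ we have $2\pi^2v'\rho^2\ge BN$. Poisson summation then gives, for every $x$,

$$\Big|\operatorname{covol}(\mathcal L)\sum_{u\in\mathcal L}\gamma_{v'}(u-x)-1\Big|\le\sum_{k\ge1}\big((2k+3)e^{-Bk^2}\big)^N\le\eta. \tag{13}$$

This is the smoothing argument of Micciancio & Regev (2007).

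*Rounding.* Independently for each $i$, draw $u_i\in\mathcal L$ with probability proportional to $\gamma_v(u_i-x_i)$. For $i\ne j$ and $r\ge v$,

$$\mathbb E\,e^{-|u_i-u_j|^2/2r}=(1\pm5\eta)\Big(\frac r{r+2v}\Big)^{N/2}e^{-|x_i-x_j|^2/2(r+2v)}, \tag{14}$$

where $1\pm5\eta$ denotes a factor in $[1-5\eta,1+5\eta]$. To see this, sum over $u_j$ and then over $u_i$. Each summand is a multiple of a Gaussian density of variance at least $v/2$. So (13) replaces each normalized sum by the corresponding integral, up to a factor $(1+\eta)/(1-\eta)$ in either direction.

Now fix $r=1-2v\ge3/4$ and put $W_{ij}=r^{-N/2}e^{-|u_i-u_j|^2/2r}$. By (14), applied with $r$ and with $r/2$,

$$\mathbb EW_{ij}=(1\pm5\eta)\,G_{ij},\qquad\mathbb EW_{ij}^2\le2r^{-N}G_{ij}^{2/(1+2v)}.$$

For $0<b\le2$, the sum $\sum_{i,j}G_{ij}^b$ is the mean of $|\sum_je^{\mathrm i\omega^\top x_j}|^2$ under $\omega\sim\mathcal N(0,b\boldsymbol I_d)$. Comparing Gaussian densities gives

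$$\sum_{i,j}G_{ij}^b\le(2/b)^{d/2}\|\boldsymbol G\|^2. \tag{15}$$

Since $r^{-1}\le e^{4v}$, it follows that $\sum_{i\ne j}\mathbb EW_{ij}^2\le2e^{5vN}\|\boldsymbol G\|^2\le2e^D\|\boldsymbol G\|^2$.

*Truncation and averaging.* Let $T=N+2+4\log(1/\eta)$. If $|u_i-u_j|^2>T$, then $W_{ij}^2\le r^{-N/2}e^{-T/2}W_{ij}$. By (15) with $b=1$,

$$\sum_{i\ne j}\mathbb E\big[W_{ij}^2\,;\,|u_i-u_j|^2>T\big]\le2\,(8/3)^{N/2}e^{-T/2}\|\boldsymbol G\|^2\le\eta^2\|\boldsymbol G\|^2.$$

Draw independent uniform signs $s_i$, and set

$$Z_{ij}=2W_{ij}\,\mathbf 1\{s_i\ne s_j,\ |u_i-u_j|^2\le T\}.$$

The preceding bounds give $\|\mathbb E\boldsymbol Z-\mathring{\boldsymbol G}\|\le6\eta\|\boldsymbol G\|$ and $\mathbb E\|\boldsymbol Z\|^2\le4e^D\|\boldsymbol G\|^2$. The average of $R=\lceil4e^D/\eta^2\rceil$ independent copies of $\boldsymbol Z$ has mean squared deviation at most $\eta^2\|\boldsymbol G\|^2$. Some realization of this average therefore lies within $7\eta\|\boldsymbol G\|$ of $\mathring{\boldsymbol G}$.

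*Counting labels.* Consider one copy. Write $u_i=\lambda^{-1}\sigma(\alpha_i)$ with $\alpha_i\in\mathcal O^m$, and give each pair the *label*

$$\ell_{ij}=\sum_{k=1}^m(\alpha_{ik}-\alpha_{jk})^2\in\mathcal O.$$

Its conjugates are nonnegative and sum to $\lambda^2|u_i-u_j|^2$. The label thus determines $W_{ij}$ and the truncation. So $\boldsymbol Z$ is a nonnegative combination of the matrices

$$A^\ell_{ij}=\mathbf 1\{s_i\ne s_j,\ \ell_{ij}=\ell\},$$

where $\ell$ has nonnegative conjugates with sum at most $\lambda^2T$.

Distinct algebraic integers differ by at least one in some embedding, because their difference has a nonzero integer norm. The cubes $\sigma(\ell)+[0,1)^D$ are therefore disjoint. They lie in a simplex of volume

$$\frac{(\lambda^2T+D)^D}{D!}\le\big(e(1+\lambda^2T/D)\big)^D\le(Cm^3B^2)^D.$$

Over all $R$ copies there are at most $(2m/\varepsilon)^{CD}$ matrices $\boldsymbol A^\ell$. Since $D<2d/m$, this is the claimed bound on $M$ in both cases.

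*Realizing one label.* Let $p_i=\sigma_1(\alpha_i)\in\mathbb R^m$. As $\sigma_1$ is injective, $\ell_{ij}=\ell$ holds exactly when $|p_i-p_j|^2=\sigma_1(\ell)$. For $b>0$, define vectors of $\mathbb R^{m+2}$ by

$$z_i=\Big(p_i,\ \frac{|p_i|^2-\sigma_1(\ell)}b,\ b\Big)\quad\text{if }s_i=+1,\qquad z_i=\Big(-2p_i,\ b,\ \frac{|p_i|^2}b\Big)\quad\text{if }s_i=-1.$$

For opposite signs, $z_i^\top z_j=|p_i-p_j|^2-\sigma_1(\ell)$. For equal signs, $z_i^\top z_j>0$ once $b$ is large. Hence $A^\ell_{ij}=\mathbf 1\{z_i^\top z_j=0\}$.

In case (i), take $y_i=\tau z_i$. In case (ii), take $y_i=\tau z_iz_i^\top$ in the space of symmetric matrices, whose dimension is $\binom{m+3}2\le q$. The dot products are then $\tau^2(z_i^\top z_j)^2\ge0$. In both cases $\boldsymbol G_Y\to\varphi(0)\boldsymbol A^\ell$ as $\tau\to\infty$. Since $7\eta<\varepsilon$, a large finite $\tau$ gives (7). □

*Proof of Theorem 3.* The idea is to flatten the manifold, and then to compare the number of maps with the best single alignment. The upper bound in (i) is Theorem 1 combined with Proposition 1.

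*Flattening.* Use Lemma 4 with $L\le1.1$, and translate the chart images to mutual distance at least one. This places the sample in $\mathbb R^d$. Let $\hat{\boldsymbol G}$ be its Gaussian matrix there.

Within a patch, $|\hat G_{ij}-G_{ij}|\le C(L-1)G_{ij}^{1/2}$. Across patches, $\hat G_{ij}\le e^{-1/2h^2}$. By (9) and Lemma 4(c), a choice of $L$ close to one gives $\|\hat{\boldsymbol G}-\boldsymbol G\|\le\frac\varepsilon4\|\boldsymbol G\|$ with high probability. The diagonal is negligible by Lemma 1. Theorem 2(i) at accuracy $\varepsilon/4$ now proves the upper bound in (ii).

*Comparison.* Let $\boldsymbol S=\sum_{k\le M}\boldsymbol F_k$ have entrywise nonnegative terms, and suppose that $\|\boldsymbol T-\boldsymbol S\|\le\frac12\|\boldsymbol T\|$ for some $\boldsymbol T\ne\boldsymbol 0$. Let $\varrho$ be the largest cosine between $\boldsymbol T$ and a nonzero term. Since $\sum_k\|\boldsymbol F_k\|^2\le\|\boldsymbol S\|^2$,

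$$\tfrac12\|\boldsymbol T\|^2\le\langle\boldsymbol T,\boldsymbol S\rangle\le\varrho\,\|\boldsymbol T\|\sqrt M\,\|\boldsymbol S\|,\qquad\text{so that}\qquad\varrho\sqrt M\ge\tfrac13. \tag{16}$$

With $\boldsymbol T=\boldsymbol G$, inequalities (4) and (16) prove the lower bound in (ii).

For the lower bound in (i), take $\boldsymbol T=\boldsymbol K_X$ and a superposition with $\varepsilon=1/4$. By Lemma 1, (16) applies. It gives a configuration for which the cosine of $\boldsymbol G_Y$ with $\boldsymbol K_X$ is at least $q^{-Cd/q}$. Centering $\boldsymbol G_Y$ preserves its inner product with $\boldsymbol K_X$ and does not increase its norm, so the RV coefficient is at least as large. □

*Proof of Theorem 4.* Item (ii) follows from the preceding proof, with Theorem 2(ii) in place of Theorem 2(i). For item (i), the idea is to bound the raw output by a sum of clusters, and then to check that centering does not help. Write $\boldsymbol F=\boldsymbol G_Y$ and $\boldsymbol K=\boldsymbol K_Y\ne\boldsymbol 0$.

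*The raw output.* A nonempty level set of $\boldsymbol F$ has the form $\{|y_i-y_j|<r\}$. Assign each $y_i$ to a nearest point of a maximal $r/3$-separated subset of the configuration. Pull the resulting cells back to sets $A_k\subseteq\Omega$, and the level set back to $E$.

Each $A_k\times A_k$ lies in $E$. By volume, each cell is linked by $E$ to at most $11^q$ cells. Since $\sqrt g$ is positive definite,

$$\iint_E\sqrt g\le11^q\sum_k\iint_{A_k\times A_k}\sqrt g.$$

The sharp Hausdorff–Young inequality states that $\|\hat u\|_4\le(16/27)^{d/8}\|u\|_{4/3}$ (Beckner, 1975). With Plancherel's identity and Cauchy–Schwarz, it bounds the $k$-th integral by $0.88^d|A_k|^{3/2}$. Also $\sum_k|A_k|^{3/2}\le\sqrt{|\Omega||E|}$. So $\boldsymbol F$ is $\min(1,11^q0.88^d)$-misaligned, and Lemmas 1 and 3 give

$$\langle\boldsymbol K_X,\boldsymbol K\rangle=\langle\boldsymbol K_X,\boldsymbol F\rangle\le C^q\,0.9^d\,\|\boldsymbol K_X\|\,\|\boldsymbol F\|.$$

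The readout is a mixture of Gaussians, so $\boldsymbol K$ is positive semi-definite. Hence also $\langle\boldsymbol K_X,\boldsymbol K\rangle\le\|\boldsymbol G\|_{\rm op}\operatorname{Tr}\boldsymbol K=o(\|\boldsymbol K_X\|)\operatorname{Tr}\boldsymbol K$. It remains to prove that every configuration satisfies

$$\min\big(\|\boldsymbol F\|,\ \operatorname{Tr}\boldsymbol K\big)\le C^q\|\boldsymbol K\|. \tag{17}$$

*The centering.* Write $F_{ij}=\langle\psi_i,\psi_j\rangle$ with unit feature vectors $\psi_i=\psi(y_i)$, whose mean is $\bar\psi$. Put

$$\bar F=|\bar\psi|^2,\qquad\tau=\operatorname{Tr}\boldsymbol K/n=1-\bar F,\qquad\nu=\|\boldsymbol K\|/n.$$

The covariance of the $\psi_i$ has operator norm at most $\nu$. We use one pigeonhole fact: if half of the $y_i$ lie in a ball of radius $8r$, then a fraction at least $C^{-q}$ of the $n^2$ ordered pairs are at distance less than $r$.

*Case 1: $\tau\ge1/8$.* The decomposition $F_{ij}-\bar F=K_{ij}+b_i+b_j$, with $b_i=\langle\psi_i-\bar\psi,\bar\psi\rangle$, is orthogonal. So $F_{ij}-\bar F$ has mean square at most $\nu^2+2\bar F\nu$, and $\|\boldsymbol F\|\le n(\bar F+\nu)$.

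If $|F_{ij}-\bar F|\le\bar F/32$, then $|y_i-y_j|^2$ is within a factor $2$ of $\tau/\bar F$. If this holds for half of the pairs, then half of the points lie in a ball of radius $\sqrt{2\tau/\bar F}$, and the pigeonhole fact supplies a fraction $C^{-q}$ of pairs for which it fails. Such a fraction therefore always exists. It follows that $\nu\ge C^{-q}\bar F$, and $\|\boldsymbol F\|\le C^q\|\boldsymbol K\|$.

*Case 2: $\tau<1/8$, and $K_{ii}>\tau/4$ for all $i$.* Half of the points have $K_{ii}\le2\tau$. Since $|\psi_i-\psi_j|^2=2(1-F_{ij})$, any two of these points satisfy $|y_i-y_j|^2\le8\tau$. A fraction $C^{-q}$ of all pairs thus have $|y_i-y_j|^2<\tau/8$. For those pairs,

$$K_{ij}=\tfrac12(K_{ii}+K_{jj})-(1-F_{ij})\ge\tau/8.$$

Hence $\nu\ge C^{-q}\tau$.

*Case 3: $K_{oo}\le\tau/4$ for some index $o$.* Let $\Pi$ project onto the span of the $q+1$ orthonormal vectors $\psi(y_o)$ and $\partial_k\psi(y_o)/\sqrt2$. With $u=1-F_{io}$, differentiating the readout gives

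$$|\Pi(\psi_i-\psi_o)|^2=u^2+2u(1-u)^3\ge\tfrac23u=\tfrac13|\psi_i-\psi_o|^2.$$

Average over $i$. The left side has mean at most $(q+1)\nu+K_{oo}$, and the right side has mean at least $\tau/3$. Hence $\tau\le12(q+1)\nu$.

This proves (17), and with it the theorem. □
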